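\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{a4wide}
\usepackage{nicefrac}

\newcommand{\half}{\nicefrac{1}{2}}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\Fm}{\mathrm{Fm}}
\newcommand{\val}[2]{\|#1\|_{#2}}
\newcommand{\snot}{{\sim}}
\newcommand{\tv}{\mathsf{t}}
\newcommand{\fv}{\mathsf{f}}
\newcommand{\op}{\mathbin{\#}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Limits of Schematic Reduction for\\ Paraconsistent Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

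\begin{abstract}
\noindent The announcement logic PALFI1 of Ongaratto and van Ditmarsch leaves facts unchanged, validates the composition axiom, and has schematic reduction axioms for its connectives. We ask which other logics of formal inconsistency can have all three properties. We assume two or more S5 agents, modalities interpreted by infimum and supremum on finitely many definable values, and reduction axioms with propositional right-hand sides. For mbC, mbCciw and da Costa's $C_n$ ($1\le n<\omega$) the three properties are incompatible, however the values, the update and the axioms are chosen. For the $3^{23}$ three-valued non-deterministic tables that refine the table of mbCciw we determine exactly when they are compatible, provided that values record the truth of negations. One of the compatible logics has no finite characteristic matrix. The main tool is a counting theorem: the three properties force a system of equations, read off the table, to be solvable in positive integers.
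\end{abstract}

\section{Introduction}

Can a contradiction that has been resolved come back? Suppose that a statement about knowledge is true, and so is its negation. An announcement makes the statement false, which removes the contradiction. A second announcement makes it true again. Had the two announcements been made together, the statement would have stayed true, and nothing would have disturbed the contradiction. If announcements compose, the intermediate model must therefore keep a record of a contradiction that it no longer contains. We investigate which paraconsistent logics have room for such a record.

Public announcement logic goes back to Plaza \cite{plaza}. Its reduction axioms move an announcement from a formula to the components of that formula. Wang and Cao \cite{wangcao} clarified the roles that replacement of equivalents and the composition axiom play in this process. Paraconsistent versions were given by Girard and Tanaka \cite{girard} for LP, and by Bakhtiari, van Ditmarsch and Rivieccio \cite{bakhtiari} and Santos \cite{santos} for four-valued logics. Recently, Ongaratto and van Ditmarsch \cite{OvD} added announcements, action models and factual change to the three-valued logic LFI1. Their reduction axioms are stated with a definable congruence, and they show that the calculi based on replacement and on composition have the same theorems. They also anticipate a transfer of their results to other paraconsistent logics.

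All these base logics are truth-functional. Many of the central paraconsistent logics are not. They include da Costa's $C_n$ \cite{dacosta} and the basic Logics of Formal Inconsistency (LFIs) mbC, mbCciw, mbCci and Ci \cite{CC,CCM}. Their semantics uses bivaluations, non-deterministic matrices \cite{avronlev,avron}, or swap structures \cite{CC,toledo}. Static modal extensions have been developed by Bueno-Soler \cite{bueno} and by Vaz and Coniglio \cite{vaz}. We know of no earlier result on whether these logics have reduction axioms for announcements. The lack of a congruence does not settle the matter, since one may add truth values and write different axioms.

\paragraph*{Our contributions.}
Let the value of a formula record the truth of finitely many of its compounds, and interpret knowledge and its dual by infimum and supremum, as in \cite{OvD}. We say that a logic \emph{admits announcements} if some way of restricting its multi-agent S5 models preserves facts, validates composition, and validates schematic reduction axioms with propositional right-hand sides (Definition~\ref{admits}). We prove the following.
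\begin{enumerate}
\item If consistency propagates from components to compounds, then a logic admits announcements exactly when its values are truth-functional (Theorem~\ref{propagation}). For such logics the congruence used in \cite{OvD} is thus necessary. No $C_n$ with $1\le n<\omega$ admits announcements.
\item If a logic has a finite non-deterministic table, and admits announcements with values at least as fine as those of the table, then certain weight equations have a solution in positive integers (Theorem~\ref{weights}). This excludes mbC and mbCciw for every choice of values. Conversely, a solution with equal weights suffices (Theorem~\ref{balanced}).
\item For the three-valued tables that refine the table of mbCciw, and values that record the truth of negations, we give an exact classification (Theorem~\ref{classification}). It excludes mbCci, Ci and Cie. It includes an LFI that has no finite characteristic matrix (Example~\ref{exotic}), so truth-functionality is not necessary in general.
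\end{enumerate}
For a logic with a table, any two of the three requirements can be met (Proposition~\ref{anytwo}). In particular, mbC does have reduction axioms that preserve facts, but all such axioms are incompatible with composition.

Two ideas are borrowed. Identifying values by separating formulas is standard \cite{shoesmith,marcelino}. The use of integer weights, and of splitting a value to make them equal, is inspired by state splitting in symbolic dynamics \cite{marcus}. We use no theorem from that area.

\paragraph*{Overview of the paper.}
Section~\ref{static} presents the static logics. Section~\ref{dynamic} defines announcements, derives their basic structure, and treats $C_n$. Section~\ref{counting} is devoted to the weight equations, and Section~\ref{three} solves them for three-valued tables.

\section{Logics of formal inconsistency and their modal extensions}\label{static}

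\subsection{Preliminaries}

Let $\Fm(P)$ be the set of formulas built from a nonempty set $P$ of \emph{generators} with $\neg,\circ,\land,\lor,\imp$. For $C_n$ we omit $\circ$. A formula $\#(\vec\beta)$, with $\#$ a connective, is \emph{compound}, and the formulas in $\vec\beta$ are its \emph{components}. Generators have depth $0$, and a compound formula is one deeper than its deepest component.

\begin{definition}[Valuation]
A \emph{logic} is given by axiom schemata and a falsum schema $\bot$. A \emph{valuation} $u$ on $\Fm(P)$ makes each formula true or false, treats $\land,\lor,\imp$ classically, makes all instances of the axioms true, and makes all instances of $\bot$ false.
\end{definition}

This is the usual sound and complete bivaluation semantics for the logics that we consider \cite{CC,CCM}. For LFIs, $\bot$ is $\alpha\land\neg\alpha\land\circ\alpha$. We write $\snot\alpha$ for $\alpha\imp\bot$. \emph{Boolean combinations} are formed with $\land,\lor,\imp,\snot$.

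If $\sigma:Q\to\Fm(P)$ is a substitution, then $u\sigma$ is the valuation on $\Fm(Q)$ that evaluates $\phi$ as $u$ evaluates $\sigma\phi$. For the substitution $\vec x\mapsto\vec\beta$ we write $u\vec\beta$.

We assume throughout that valuations exist and that the logic has \emph{independent generators}: two valuations on disjoint sets of generators have a common extension. We check this for each logic to which we apply the results.

\begin{definition}[Values]
A \emph{set of separators} is a finite set $S\subseteq\Fm(\{x\})$ with $x\in S$. The \emph{$S$-value} of $\phi$ under $u$ is
\[\val{\phi}{u}=\{\chi\in S:\chi(\phi)\text{ is true under }u\}.\]
We write $A$ for the set of $S$-values that occur, and $D=\{a\in A:x\in a\}$ for the designated ones. The logic is \emph{truth-functional over $S$} if each connective $\#$ has a function $f_\#$ on $A$ such that always $\val{\#(\vec\beta)}{u}=f_\#(\val{\vec\beta}{u})$.
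\end{definition}

For $S=\{x,\neg x\}$ the values are $1=\{x\}$, $\half=\{x,\neg x\}$ and $0=\{\neg x\}$, and equality of values is the strong equivalence of \cite{OvD}. The logic LFI1 is truth-functional over this set. Larger sets give the snapshots used in swap structures \cite{CC,toledo}.

\subsection{Non-deterministic tables}

\begin{definition}[Table]
Let $S_0$ be a set of separators, and let $V$ be its set of values. A \emph{table over $S_0$} consists of nonempty sets $U(v)\subseteq V^2$ and $C_\#(v,v')\subseteq V$, for $v,v'\in V$ and $\#\in\{\land,\lor,\imp\}$. A map $h:\Fm(P)\to V$ is \emph{legal} if, for all $\beta,\gamma$ and $\#$,
\[(h(\neg\beta),h(\circ\beta))\in U(h(\beta))\qquad\text{and}\qquad h(\beta\op\gamma)\in C_\#(h(\beta),h(\gamma)).\]
The logic \emph{has} this table if the legal maps are exactly the $S_0$-value maps of its valuations.
\end{definition}

These are non-deterministic matrices \cite{avronlev} in which the two unary connectives may be constrained jointly. A logic with a table has independent generators, because values for the formulas that involve both sets of generators can be chosen by induction on depth.

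The logic mbC has the axioms $\alpha\lor\neg\alpha$ and $\circ\alpha\imp(\alpha\imp(\neg\alpha\imp\beta))$. The logic mbCciw adds $\circ\alpha\lor(\alpha\land\neg\alpha)$. Both have tables over $\{x\}$, with $V=\{\tv,\fv\}$, classical binary cells, and
\begin{equation}\label{mbc}
\begin{array}{lll}
\text{mbC:} & U(\tv)=\{(\tv,\fv),(\fv,\tv),(\fv,\fv)\}, & U(\fv)=\{(\tv,\tv),(\tv,\fv)\},\\
\text{mbCciw:} & U(\tv)=\{(\tv,\fv),(\fv,\tv)\}, & U(\fv)=\{(\tv,\tv)\}.
\end{array}
\end{equation}

\begin{definition}[Three-valued table]\label{threevalued}
A \emph{three-valued table} is obtained by replacing each $*$ below by a nonempty subset of $\{1,\half\}$, and putting $U(v)=C_\neg(v)\times C_\circ(v)$.
\[
\begin{array}{c|cc} & \neg&\circ\\\hline 1&0&*\\ \half&*&0\\ 0&*&*\end{array}\qquad
\begin{array}{c|ccc}\land&1&\half&0\\\hline 1&*&*&0\\ \half&*&*&0\\ 0&0&0&0\end{array}\qquad
\begin{array}{c|ccc}\lor&1&\half&0\\\hline 1&*&*&*\\ \half&*&*&*\\ 0&*&*&0\end{array}\qquad
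\begin{array}{c|ccc}\imp&1&\half&0\\\hline 1&*&*&0\\ \half&*&*&0\\ 0&*&*&*\end{array}
\]
A starred cell is \emph{open} if it is $\{1,\half\}$, and \emph{fixed} otherwise. The cells $\{0\}$ count as neither.
\end{definition}

There are $3^{23}$ such tables. Each is a table over $\{x,\neg x\}$ for the extension of mbCciw by one schema for each fixed cell. In mbCciw all starred cells are open, and in LFI1 all are fixed. Fixing $C_\circ(1)=C_\circ(0)=\{1\}$ gives mbCci. Fixing also $C_\neg(0)=\{1\}$ gives Ci, and fixing also $C_\neg(\half)=\{\half\}$ gives Cie \cite{avron,CC}.

\subsection{Modal extensions}

Take countably many atoms and a finite set $N$ of at least two agents. The language $\mathcal L_K$ is built from the atoms with the connectives and with $K_i,\hat K_i$ for $i\in N$. Its formulas are called \emph{static}. It equals $\Fm(G)$, where $G$ consists of the atoms and the formulas that begin with a modality.

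\begin{definition}[Model]
Fix a set of separators $S$ and a lattice order on $A$ in which $D$ is a filter. A \emph{model} is a structure $M=\langle W,\{\sim_i\}_{i\in N},\{u_w\}_{w\in W}\rangle$, where the $\sim_i$ are equivalence relations and the $u_w$ are valuations on $\Fm(G)$ such that
\[\val{K_i\beta}{u_w}=\inf\{\val{\beta}{u_{w'}}:w\sim_i w'\},\qquad
\val{\hat K_i\beta}{u_w}=\sup\{\val{\beta}{u_{w'}}:w\sim_i w'\}.\]
\end{definition}

Any linear order with $D$ on top will do. As $D$ is a filter, $K_i\beta$ is true exactly when $\beta$ is true at all accessible worlds. For LFI1 with $0<\half<1$ we get the S5LFI1 models of \cite{OvD}, in which $\hat K_i$ agrees with $\neg K_i\neg$. For $S=\{x\}$ the modal clauses constrain truth only, as does the modal clause of \cite{vaz}.

\section{Public announcements without a congruence}\label{dynamic}

\subsection{Syntax and semantics}

Without truth-functionality, a model is not determined by its frame and its atoms. There are then many ways of restricting a model, and we allow all of them.

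\begin{definition}[Update rule]
An \emph{update rule} assigns to each model $M$ and each nonempty set $X$ of its worlds a model $M^X$ on the frame of $M$ restricted to $X$. We close $\mathcal L_K$ under Boolean combinations and announcements. The formula $[\alpha]\beta$ is true at $w$ in $M$ iff $\alpha$ is false at $w$, or $\beta$ is true at $w$ in $M^X$, where $X$ is the truth set of $\alpha$. A formula is \emph{valid} if it is true at all worlds of all models.
\end{definition}

\begin{definition}[Admitting announcements]\label{admits}
A logic \emph{admits announcements over $S$} if there are a lattice order as above, an update rule, and schemata $\Phi_{\#,\chi}$ for which the following are valid, with metavariables ranging over $\mathcal L_K$:
\[
\begin{array}{lll}
\mathrm{Fact} & [\alpha]\phi\eq(\alpha\imp\phi) & \text{for $\phi$ without modalities},\\
\mathrm{Comp} & [\alpha][\beta]\gamma\eq[\alpha\land[\alpha]\beta]\gamma, &\\
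\mathrm{Red} & [\alpha]\chi(\#(\vec\beta))\eq(\alpha\imp\Phi_{\#,\chi}) & \text{for each connective $\#$ and each $\chi\in S$}.
\end{array}
\]
Here $\Phi_{\#,\chi}$ is a Boolean combination of formulas $[\alpha]\chi'(\beta_\ell)$, with $\chi'\in S$, and of formulas $\psi(\vec\beta)$, with $\psi(\vec x)$ an arbitrary propositional formula.
\end{definition}

So Red says that the new value of a compound is determined by the new values of its components and finitely many old propositional facts about them. There is no bound on the number or the depth of the formulas $\psi$. Announcements do not occur under $\neg$ or $\circ$, since without a congruence they could not be replaced there by their equivalents.

The logic PALFI1 satisfies the definition with $S=\{x,\neg x\}$. For example, its strong equivalence for conjunction unfolds into two instances of Red, with $\Phi_{\land,x}=[\alpha]\beta_1\land[\alpha]\beta_2$ and $\Phi_{\land,\neg x}=[\alpha]\neg\beta_1\lor[\alpha]\neg\beta_2$. Reduction for the modalities need not be postulated.

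\begin{proposition}[Reduction]
If $\mathrm{Fact}$ and $\mathrm{Red}$ are valid, then $[\alpha]\phi$ is equivalent to a static formula for all static $\alpha$ and $\phi$.
\end{proposition}

\begin{proof}
We treat the formulas $[\alpha]\chi(\phi)$, for $\chi\in S$, simultaneously by induction on $\phi$. Atoms are covered by Fact and compounds by Red. Let $\phi$ be $K_i\beta$ or $\hat K_i\beta$. By induction, some static $\delta_a$ says at $\alpha$-worlds that the new value of $\beta$ is $a$. The new value of $\phi$ is the infimum or supremum of those $a$ for which $\snot K_i\snot(\alpha\land\delta_a)$ is true. It is therefore described by a Boolean combination of these formulas.
\end{proof}

\begin{proposition}\label{anytwo}
If a logic has a table over $S$, then any two of $\mathrm{Fact}$, $\mathrm{Comp}$ and $\mathrm{Red}$ can be made valid over $S$.
\end{proposition}

\begin{proof}
Choose a default element in each $U(v)$ and each $C_\#(v,v')$. To define $M^X$, keep the values of the atoms and recompute all other values by induction on formulas. For compounds consider three policies:
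\begin{enumerate}
\item keep the old entry if the components keep their values, and otherwise use the default;
\item always use the default;
\item keep the old entry for formulas without modalities, and otherwise use the default.
\end{enumerate}
Policies 1 and 3 validate Fact. Under policies 1 and 2 the new value of a compound is a fixed function of its old value and of the old and new values of its components, which gives Red. Under policies 2 and 3 the updated model depends only on the restricted frame and on data that every update preserves. Hence $(M^X)^Y=M^Y$, which gives Comp.
\end{proof}

\begin{remark}\label{scope}
Under the third policy announcements can still be eliminated, by axioms with a side condition on the occurrence of modalities. Our negative results concern schemata that apply to all formulas alike, as the axioms for the connectives in \cite{OvD} do. They do not exclude every translation into the static language.
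\end{remark}

\subsection{Local truth functions}

The three requirements together give every compound formula a truth function of its own, which announcements cannot change.

\begin{lemma}[Local functions]\label{local}
Suppose that a logic admits announcements over $S$. There are a number $k\ge1$, at least the depth of every separator, and \emph{local functions} $t_u(\phi):A^n\to A$ with the properties below. Here $u$ ranges over valuations on finitely many generators, and $\phi=\#(\beta_1,\dots,\beta_n)$ over compound formulas.
\begin{enumerate}
\item $\val{\phi}{u}=t_u(\phi)(\val{\vec\beta}{u})$.
\item If $u\vec\beta$ and $u'\vec\gamma$ make the same formulas of depth at most $k$ true, then $t_u(\#(\vec\beta))=t_{u'}(\#(\vec\gamma))$. In particular, $t_{u\sigma}(\phi)=t_u(\sigma\phi)$.
\item For each $u$ on $\Fm(P)$ and each $\vec a\in A^P$, exactly one valuation $u[\vec a]$ has the same local functions as $u$ and gives the generators the values $\vec a$.
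\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\ge 1$ bound the depths of the separators and of the formulas $\psi$ in Red. Let $t_u(\#(\vec\beta))(\vec a)$ be the set of those $\chi\in S$ for which $\Phi_{\#,\chi}$ comes out true when each $\psi(\vec\beta)$ is evaluated by $u$ and each $[\alpha]\chi'(\beta_\ell)$ is read as `$\chi'\in a_\ell$'. Then (2) is immediate. We will see below that this set belongs to $A$.

Say that $u'$ \emph{follows} $u$ if $\val{\phi}{u'}=t_u(\phi)(\val{\vec\beta}{u'})$ for every compound $\phi=\#(\vec\beta)$. By induction on formulas, a valuation that follows $u$ is determined by its values on the generators.

\smallskip\noindent\textbf{A model with six worlds.}
Let $u$ be a valuation on $\Fm(P)$, where $P=\{p_1,\dots,p_m\}$. Let $\vec a^{\,0}$ list its values on $P$, and let $\vec a^{\,1},\vec a^{\,2}\in A^P$ be arbitrary. Take distinct agents $i,j$ and the following frame, closed under reflexivity and transitivity. Other agents get the identity relation.
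\begin{center}
\begin{tikzpicture}
\node (w) at (0,0) {$w$};
\node (w0) at (1.8,0) {$w_0$};
\node (w1) at (3.6,0) {$w_1$};
\node (w2) at (5.4,0) {$w_2$};
\node (v1) at (3.6,-1.3) {$w_1'$};
\node (v2) at (5.4,-1.3) {$w_2'$};
\draw[<->] (w) to node[above] {$i$} (w0);
\draw[<->] (w0) to node[above] {$i$} (w1);
\draw[<->] (w1) to node[above] {$i$} (w2);
\draw[<->] (w1) to node[right] {$j$} (v1);
\draw[<->] (w2) to node[right] {$j$} (v2);
\end{tikzpicture}
\end{center}
For $\ell\le m$, give an atom $r_\ell$ the values $a^0_\ell,a^1_\ell,a^2_\ell$ at $w_0,w_1,w_2$, and the least value elsewhere. Let two further atoms $s,s'$ have the truth sets $X=\{w,w_1,w_2,w_2'\}$ and $Y=\{w,w_2\}$. Give the remaining atoms any values. Put $\theta_\ell=\hat K_iK_jr_\ell$. The modal clauses give $\theta_\ell$ at $w$ the value $a^0_\ell$ on the whole frame, $a^1_\ell$ on $X$, and $a^2_\ell$ on $Y$.

These data extend to a model $M$ with $u_w\vec\theta=u$. Indeed, by independence $u$ extends to a valuation $u^+$ that has a new generator $z_a$ of value $a$ for each $a\in A$. We define substitutions $\sigma_y$ on $G$, for all worlds $y$ at once, by induction on the length of $g\in G$. Put $\sigma_y(g)=z_a$, where $a$ is the value required of $g$ at $y$ by the data above or by the modal clauses. The only exception is $\sigma_w(\theta_\ell)=p_\ell$, and $p_\ell$ also has the required value. Now put $u_y=u^+\sigma_y$.

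\smallskip\noindent\textbf{Two announcements.}
Let $u^1$ and $u^2$ be the valuations at $w$ in $M^X$ and in $(M^X)^Y$, composed with $\vec p\mapsto\vec\theta$. Atoms keep their values by Fact, so $u^1$ and $u^2$ have the values $\vec a^{\,1}$ and $\vec a^{\,2}$ on $P$. By Red for the announcement of $s$ in $M$, $u^1$ follows $u$. By Red for the announcement of $s'$ in $M^X$, $u^2$ follows $u^1$. By Comp, the valuations at $w$ in $(M^X)^Y$ and $M^Y$ coincide. So Red for the announcement of $s'$ in $M$ shows that $u^2$ also follows $u$.

Thus for every $u$ and $\vec a$ there is a unique valuation $u[\vec a]$ that follows $u$ and has the values $\vec a$ on the generators, and
\begin{equation}\label{absorb}
u[\vec a][\vec b]=u[\vec b].
\end{equation}

\smallskip\noindent\textbf{Properties (1) and (3).}
The construction above also gives a one-world model with $u_w\vec r=u$. Announce a true formula there. By Fact and Red, $u$ follows itself, which is (1).

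For (3), let $\phi=\#(\vec\beta)$, and put $\bar u=u\vec\beta$ and $\bar u'=u[\vec a]\vec\beta$. By (2), $\bar u'$ follows $\bar u$. So $\bar u'[\vec b]=\bar u[\vec b]$ for every $\vec b$, by \eqref{absorb}. Hence
\[t_{u[\vec a]}(\phi)(\vec b)=\val{\#(\vec x)}{\bar u'[\vec b]}=\val{\#(\vec x)}{\bar u[\vec b]}=t_u(\phi)(\vec b).\]
This shows that $u[\vec a]$ has the local functions of $u$, and that these take their values in $A$. Conversely, a valuation with the local functions of $u$ follows $u$ by (1), which gives uniqueness.
\end{proof}

We will use (3) in the following form. Call a set $\Xi$ of valuations on $\Fm(P)$ \emph{closed} if it contains $u[\vec a]$ whenever it contains $u$. Let $\Xi^{\vec a}$ consist of the members of $\Xi$ with the values $\vec a$ on $P$.

\begin{corollary}\label{equal}
Under the hypothesis of Lemma~\ref{local}, if $\Xi$ is closed then all the sets $\Xi^{\vec a}$ have the same cardinality.
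\end{corollary}

\begin{proof}
The map $u\mapsto u[\vec b]$ from $\Xi^{\vec a}$ to $\Xi^{\vec b}$ has the inverse $u\mapsto u[\vec a]$.
\end{proof}

\subsection{Logics that propagate consistency}

A formula is \emph{contradictory} under a valuation if it and its negation are both true. An extension of mbCciw, or one of the $C_n$, \emph{propagates consistency} if a compound is never contradictory unless one of its components is.

\begin{theorem}\label{propagation}
A logic with independent generators that propagates consistency admits announcements over $S$ iff it is truth-functional over $S$.
\end{theorem}

\begin{proof}
If all generators are false, then no formula is contradictory. So $\neg$ is classical, and every $\circ\beta$ is true if $\circ$ is present. Hence only one valuation makes all generators false.

Suppose that the logic admits announcements. Apply Corollary~\ref{equal} to the set of all valuations on $\Fm(\{p,q\})$. It shows that each pair of values is given to $p,q$ by exactly one valuation. By substitution, the value of every compound is determined by the values of its components.

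Conversely, suppose that the logic is truth-functional. By independence, every assignment of values to generators extends to a valuation, and the extension is unique. So a frame together with values for the atoms determines exactly one model. The update rule that keeps the values of the atoms validates Fact and Comp, and the functions $f_\#$ supply Red.
\end{proof}

\begin{corollary}\label{dacosta}
For $1\le n<\omega$, the logic $C_n$ admits announcements over no set of separators.
\end{corollary}

\begin{proof}
Put $\beta^1=\neg(\beta\land\neg\beta)$, $\beta^{\ell+1}=(\beta^\ell)^1$ and $\beta^{(n)}=\beta^1\land\dots\land\beta^n$. The valuations of $C_n$ are given by the falsum $\beta\land\neg\beta\land\beta^{(n)}$ and the schemata
\[\beta\lor\neg\beta,\qquad \neg\neg\beta\imp\beta,\qquad (\beta^{(n)}\land\gamma^{(n)})\imp(\beta\op\gamma)^{(n)}.\]
Two valuations on disjoint sets of generators have a common extension: evaluate $\neg$ classically on the formulas that involve both sets. For such a formula $\beta$ the formula $\beta^{(n)}$ is then true, and all the conditions hold.

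Suppose that $\beta$ is not contradictory. By the second schema, neither is $\neg\beta$. Also $\beta^1$ is true and $\neg\beta^1$ is false, so by induction $\beta^{(n)}$ is true. Together with the third schema and the falsum, this shows that $C_n$ propagates consistency.

If $C_n$ admitted announcements, it would be truth-functional by Theorem~\ref{propagation}, and the finite matrix $\langle A,D,\{f_\#\}\rangle$ would characterize it. But no $C_n$ has a finite characteristic matrix, by a theorem of Arruda \cite{arruda}.
\end{proof}

\subsection{Example}

\begin{example}
For mbCciw and $S=\{x\}$, it is tempting to let a contradiction persist for as long as its formula stays true:
\[[\alpha]\neg\beta\eq\bigl(\alpha\imp(\snot[\alpha]\beta\lor(\beta\land\neg\beta))\bigr).\]
Let $\theta=\hat K_iK_jr$ say that Anne considers it possible that Bill knows $r$. In the six-world model, let $r$ be true at $w_0$ and $w_2$ only, and let $\theta$ be contradictory at $w$. Announcing $s$ makes $\theta$ false. Announcing $s'$ next makes $\theta$ true and $\neg\theta$ false. But the composite announcement leaves $\theta$ true, and therefore contradictory. So Comp fails.

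One might try to repair this by recording the old status of $\theta$ in another formula, such as $\neg(\theta\imp\theta)$. Infinitely many formulas are available for the purpose, though the old status of each must then be recorded in turn. The next section shows that no such scheme succeeds.
\end{example}

\section{The weight equations}\label{counting}

\begin{definition}[Weights]
Consider a table with values $V$ and a function $\omega$ from $V$ to the positive rationals. For $C\subseteq V$ put $\omega(C)=\sum_{v\in C}\omega(v)$. Define
\[R(v,v')=\prod_{\#\in\{\land,\lor,\imp\}}\omega(C_\#(v,v'))\,\omega(C_\#(v',v)),\qquad
Q(v)=\sum_{(y,z)\in U(v)}\omega(y)\,\omega(z).\]
We say that $\omega$ \emph{solves the weight equations} if $R(v,v')$ does not depend on $(v,v')$ and $Q(v)/\omega(v)$ does not depend on $v$. The table is \emph{balanced} if the constant function $1$ is a solution.
\end{definition}

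\subsection{Necessity}

\begin{theorem}[Counting]\label{weights}
Suppose that a logic has a table over $S_0$ and admits announcements over some $S\supseteq S_0$. Then the weight equations of the table have a solution in positive integers.
\end{theorem}

We keep these hypotheses throughout the subsection, and `value' means $S$-value. Let $\pi:A\to V$ be the surjection $a\mapsto a\cap S_0$. The solution will be
\[\omega(v)=|\pi^{-1}(v)|.\]
We obtain it by applying Corollary~\ref{equal} to finite closed sets of valuations. To construct these sets, we alter a valuation at finitely many formulas and keep its local functions elsewhere.

A \emph{labelling} is any map $e:\Fm(P)\to A$. It \emph{follows $u$ at} $\phi=\#(\vec\beta)$ if $e(\phi)=t_u(\phi)(e(\vec\beta))$. Even when $\pi e$ is legal, the labels need not be the values under the corresponding valuation. The next lemma gives a condition under which they are.

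\begin{lemma}\label{surgery}
Let $e$ be a labelling and $u$ a valuation on $\Fm(P)$, with $P$ finite.
\begin{enumerate}
\item If $e$ follows $u$ at $\neg\beta$ and $\circ\beta$, then $\pi e$ meets the legality condition for these two formulas. The same holds for a formula $\beta\op\gamma$.
\item Suppose that $\pi e$ is legal, and let $u'$ be its valuation. Let $\phi=\#(\vec\beta)$, and suppose that $e$ follows $u$ at $\psi(\vec\beta)$ for every compound $\psi(\vec x)$ of depth at most $k$. Then $t_{u'}(\phi)=t_u(\phi)$ and $\val{\vec\beta}{u'}=e(\vec\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vec\beta$ list the components concerned, and put $\bar u=(u\vec\beta)[e(\vec\beta)]$. By Lemma~\ref{local}, $t_{\bar u}(\psi)=t_u(\psi(\vec\beta))$ for every compound $\psi$.

In (1), the labels in question are therefore the values under $\bar u$ of $x,\neg x,\circ x$, or of $x_1,x_2,x_1\op x_2$. They meet the condition because $\bar u$ is a valuation.

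In (2), induction on $\psi$ gives $e(\psi(\vec\beta))=\val{\psi}{\bar u}$ for all $\psi$ of depth at most $k$. So $u'\vec\beta$ and $\bar u$ make the same formulas of that depth true. As separators have depth at most $k$, we get $\val{\vec\beta}{u'}=e(\vec\beta)$. By Lemma~\ref{local}(2), $t_{u'}(\phi)=t_{\bar u}(\#(\vec x))=t_u(\phi)$.
\end{proof}

\begin{lemma}[Binary connectives]\label{binary}
The number $R(v,v')$ does not depend on $(v,v')$.
\end{lemma}

\begin{proof}
Let $P=\{p,q\}$, and let $\Theta$ consist of the six formulas $p\op q$ and $q\op p$. Fix a valuation $u$. Let $\Xi$ be the set of valuations that have the local functions of $u$ at all compounds outside $\Theta$. This set is closed. By Corollary~\ref{equal} it suffices to show that $|\Xi^{a,b}|=R(\pi a,\pi b)$.

Once $p,q$ have the labels $a,b$, there are $R(\pi a,\pi b)$ ways to label $\Theta$ in accordance with the table. By Lemma~\ref{local}(1), a member of $\Xi^{a,b}$ is determined by its values on $\Theta$. It remains to realize each of these choices. Extend the choice to a labelling $e$ that follows $u$ at all other compounds. By Lemma~\ref{surgery}(1), $\pi e$ is legal. Let $u'$ be its valuation.

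Let $\#(\vec\beta)\notin\Theta$, and let $\psi$ be compound. If $\psi(\vec\beta)$ were in $\Theta$, then both components of $\psi$ would be variables, and both $p$ and $q$ would be entries of $\vec\beta$. This would put $\#(\vec\beta)$ in $\Theta$. So Lemma~\ref{surgery}(2) applies to every compound outside $\Theta$, and $u'\in\Xi$. Applied to the formulas $\neg\beta$, it also shows that $e$ gives the values under $u'$.
\end{proof}

Write $\mu$ for this constant. The unary connectives are harder to treat, because a change at $\neg p$ may affect the local function of $p\op\gamma$ for every $\gamma$.

\begin{lemma}[Unary connectives]\label{unary}
The number $Q(v)/\omega(v)$ does not depend on $v$.
\end{lemma}

\begin{proof}
Let $P=\{p\}$. Call a compound formula \emph{inner} if all its components are compound. The other compounds are $\neg p$, $\circ p$, the three formulas $p\op p$, and, for each compound $\gamma$, the six formulas $p\op\gamma$ and $\gamma\op p$. If $\#(\vec\beta)$ is inner, then so is $\psi(\vec\beta)$ for every compound $\psi$.

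Fix a valuation $u_0$. Let $\Omega$ be the closed set of valuations that have the local functions of $u_0$ at all inner formulas. An \emph{$n$-pattern} assigns a \emph{base} $v\in V$ to $p$ and a label in $A$ to each compound of depth at most $n$. It must follow $u_0$ at inner formulas, and the base together with the $\pi$-images of the labels must obey the table. Each $u\in\Omega$ has an $n$-pattern $u|n$, consisting of the $S_0$-value of $p$ and the values of these compounds. As separators have depth at most $k$, the pattern $u|k$ determines $\val{p}{u}$.

We count patterns by increasing depth. For a given base $v$ there are $Q(v)$ choices for the labels of $\neg p$ and $\circ p$. There are $\sqrt{R(v,v)}=\sqrt\mu$ choices for the formulas $p\op p$. For each compound $\gamma$ there are $\mu$ choices for the formulas $p\op\gamma$ and $\gamma\op p$, by Lemma~\ref{binary}. Inner formulas leave no choice, and obey the table by Lemma~\ref{surgery}(1). So there are constants $c,m>0$ such that
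\begin{itemize}
\item the number of $k$-patterns with base $v$ is $c\,Q(v)$;
\item each $k$-pattern has exactly $m$ extensions to a $2k$-pattern.
\end{itemize}

\noindent\textbf{Claim 1.} \emph{Every $k$-pattern is $u|k$ for some $u\in\Omega$.}

Continue the pattern to all depths, and give $p$ any label that $\pi$ maps to the base. The resulting labelling $e$ follows $u_0$ at inner formulas, and $\pi e$ is legal. Let $u$ be its valuation. Lemma~\ref{surgery}(2) applies to all inner formulas, so $u\in\Omega$. Applied to $\neg\beta$ with $\beta$ compound, it gives $\val{\beta}{u}=e(\beta)$.

\smallskip\noindent\textbf{Claim 2.} \emph{Let $u\in\Omega$, and let $E$ be a $2k$-pattern extending $u|k$. Exactly one $u'\in\Omega$ satisfies $u'|2k=E$ and has the local functions of $u$ at all depths above $2k$.}

Uniqueness holds because $E$ determines all values up to depth $2k$, and Lemma~\ref{local}(1) determines the rest.

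For existence, put $e(p)=\val{p}{u}$, use $E$ for the compounds of depth at most $2k$, and follow $u$ at greater depths. Then $\pi e$ is legal by Lemma~\ref{surgery}(1). Let $u'$ be its valuation. The labelling $e$ follows $u$ at inner formulas, so as in Claim~1 we get $u'\in\Omega$ and $u'|2k=E$.

It remains to consider a formula of depth above $2k$ that is not inner. Its components are $p$ and some $\gamma$ of depth at least $2k$. Let $\psi(x,y)$ be a compound of depth at most $k$. If $y$ occurs in $\psi$, then $\psi(p,\gamma)$ has depth above $2k$, and $e$ follows $u$ there by construction. Otherwise $\psi(p,\gamma)$ has depth at most $k$. Up to that depth $e$ gives the values under $u$, so it again follows $u$. Hence Lemma~\ref{surgery}(2) applies, and the local function is preserved.

\smallskip\noindent\textbf{Claim 3.} \emph{For $u\in\Omega$, the pattern $u[a]|k$ is determined by $a$ and $u|2k$.}

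This pattern is computed from $a$ and the local functions of $u$ at depths up to $k$. By Lemma~\ref{local}(2), these depend only on the truth of formulas of depth below $2k$.

\smallskip\noindent\textbf{The count.}
Form a graph on the $k$-patterns by joining $u|k$ to $u[a]|k$, for all $u\in\Omega$ and $a\in A$. This relation is symmetric, since $u=u[a][\val{p}{u}]$. Let $\mathcal K$ be a connected component. By Claim~1, choose $u\in\Omega$ with $u|k\in\mathcal K$. Put
\[\Xi=\{u'\in\Omega: u'|k\in\mathcal K,\text{ and $u'$ has the local functions of $u$ at all depths above }2k\}.\]
This set is closed and contains $u$.

Suppose that a $k$-pattern $F$ occurs in $\Xi$. By Claim~2, each of its $m$ extensions is the $2k$-pattern of exactly one member of $\Xi$. Let $F'$ be a neighbour of $F$, say $F=u_1|k$ and $F'=u_1[a]|k$. Some $u'\in\Xi$ satisfies $u'|2k=u_1|2k$, and then $u'[a]|k=F'$ by Claim~3. So $F'$ occurs in $\Xi$ too. It follows that each pattern in $\mathcal K$ is the $k$-pattern of exactly $m$ members of $\Xi$.

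Thus $|\Xi^a|$ is $m$ times the number of patterns in $\mathcal K$ that determine the value $a$ for $p$. By Corollary~\ref{equal}, this number does not depend on $a$. Summing over the components, we find that the number $c'$ of all $k$-patterns that determine the value $a$ does not depend on $a$. A pattern has base $v$ exactly when the value that it determines lies in $\pi^{-1}(v)$. Therefore $c\,Q(v)=c'\omega(v)$ for all $v$.
\end{proof}

Lemmas~\ref{binary} and~\ref{unary} prove Theorem~\ref{weights}.

\begin{corollary}\label{nombc}
The logics $\mathrm{mbC}$ and $\mathrm{mbCciw}$ admit announcements over no set of separators.
\end{corollary}

\begin{proof}
Every set of separators contains $x$, so Theorem~\ref{weights} applies to the tables \eqref{mbc}. We have $R(\tv,\tv)=\omega(\tv)^6$ and $R(\fv,\fv)=\omega(\fv)^4\omega(\tv)^2$. A solution must therefore satisfy $\omega(\tv)=\omega(\fv)$. The unary equation then says that $|U(\tv)|=|U(\fv)|$. This reads $3=2$ for mbC and $2=1$ for mbCciw.
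\end{proof}

\subsection{Balanced tables}

\begin{theorem}\label{balanced}
A logic with a balanced table over $S_0$ admits announcements over $S_0$. Any lattice order in which $D$ is a filter can be used.
\end{theorem}

\begin{proof}
We give names to the non-deterministic choices, and let updates preserve these names.

All the sets $U(v)$ have the same size, so there are bijections $\iota_v:U(v)\to I$ onto a single set $I$. Put $C(v,v')=C_\land(v,v')\times C_\lor(v,v')\times C_\imp(v,v')$. By balance there is a set $H$ with $|C(v,v')|\cdot|C(v',v)|=|H|^2$ for all $v,v'$. Choose bijections
\[\kappa_{v,v'}:C(v,v')\times C(v',v)\to H^2\]
such that $\kappa_{v',v}(c',c)$ is the reverse of the pair $\kappa_{v,v'}(c,c')$. For $v\ne v'$, choose one of the two freely and let it define the other. For $v=v'$, apply a single bijection $C(v,v)\to H$ in both coordinates.

For a legal map $h$, let $c(\beta,\gamma)=(h(\beta\land\gamma),h(\beta\lor\gamma),h(\beta\imp\gamma))$. The \emph{code} of $h$ consists of the elements
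\[\iota_{h(\beta)}(h(\neg\beta),h(\circ\beta))\qquad\text{and}\qquad\kappa_{h(\beta),h(\gamma)}(c(\beta,\gamma),c(\gamma,\beta)),\]
indexed by formulas $\beta$ and by pairs $(\beta,\gamma)$. Given such a code and arbitrary new values for the generators, exactly one legal map has this code and these values. It is found by inverting the bijections, by induction on formulas. The symmetry of $\kappa$ ensures that $(\beta,\gamma)$ and $(\gamma,\beta)$ give the same instructions. For $\beta=\gamma$ the code has two equal coordinates, and so does its inverse image.

Define $M^X$ by keeping, at each world of $X$, the code and the values of the atoms. Compute the other values by induction on length, for all worlds at once, using the code for compounds and the restricted frame for modal formulas. The result is a model.

Formulas without modalities keep their values, so Fact is valid. The models $(M^X)^Y$ and $M^Y$ have the same frame, atoms and codes. They are therefore equal, and Comp is valid. Finally, the new value of $\#(\vec\beta)$ is a fixed function of the new values of $\vec\beta$ and of the old values of the formulas $\psi(\vec\beta)$ with $\psi$ of depth at most $1$. Writing this function as Boolean combinations gives Red.
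\end{proof}

For LFI1 the sets $I$ and $H$ are singletons, and this construction is the announcement update of \cite{OvD}.

\section{Three-valued tables}\label{three}

\subsection{Classification}

Consider a three-valued table. For values $v,v'$, list the six cells $C_\#(v,v')$ and $C_\#(v',v)$, with repetitions if $v=v'$. Let $\mathrm{op}(v,v')$ be the number of open cells in this list, and $\mathrm{fx}(v,v')$ the number of fixed cells.

\begin{theorem}[Classification]\label{classification}
For the logic of a three-valued table as in Definition~\ref{threevalued}, the following are equivalent.
\begin{enumerate}
\item It admits announcements over some $S\supseteq\{x,\neg x\}$.
\item Its weight equations have a solution in positive rationals.
\item One of the following holds:
\begin{enumerate}
\item[(a)] $|C_\circ(1)|=|C_\neg(\half)|=|C_\neg(0)|\cdot|C_\circ(0)|$, and $\mathrm{op}$ is constant;
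\item[(b)] $C_\circ(1)$ and $C_\neg(\half)$ are fixed, $C_\neg(0)$ and $C_\circ(0)$ are open, and $\mathrm{fx}$ is constant.
\end{enumerate}
\item It admits announcements over $\{x,\neg x\}$ or over $\{x,\neg x,\neg{\circ}x\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication from (4) to (1) is trivial, and that from (1) to (2) is Theorem~\ref{weights}.

\smallskip\noindent\textbf{(2) implies (3).}
Solutions may be rescaled, so assume that $\omega(1)=1$. Put $r=\omega(\half)$ and $f=\omega(0)$. Each starred cell has weight $1$, $r$ or $1+r$. Let $\Gamma$ be the multiplicative group generated by $r$ and $1+r$. The list for $(1,0)$ contains the cell $\{0\}$ three times, and the list for $(0,0)$ contains it four times. So $R(1,0)=R(0,0)$ gives $f\in\Gamma$.

There is a homomorphism $g$ from $\Gamma$ to the integer powers of $2$ with $g(r)=1$ and $g(1+r)=2$. If $r=1$, take the identity. Otherwise write $r=m/n$ in lowest terms. A prime divisor of $m+n$ divides neither $m$ nor $n$. Hence $r$ and $1+r$ are multiplicatively independent, and their images can be chosen freely.

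The map $g$ sends the weight of each starred cell to its cardinality. Let $g(f)=2^z$. Since $Q(v)=\omega(C_\neg(v))\,\omega(C_\circ(v))$, all the weight equations are equalities between products in $\Gamma$. Applying $g$ to the unary equations yields
\[2^z|C_\circ(1)|=2^z|C_\neg(\half)|=2^{-z}|C_\neg(0)|\cdot|C_\circ(0)|.\]
Applying it to the binary equations shows that $\mathrm{op}+z(6-\mathrm{op}-\mathrm{fx})$ is constant. The displayed equations give $\half\le 4^z\le4$, so the integer $z$ is $0$ or $1$. For $z=0$ we obtain (a), and for $z=1$ we obtain (b).

\smallskip\noindent\textbf{(3) implies (4).}
In case (a) the table is balanced, and Theorem~\ref{balanced} applies.

In case (b), add the separator $\neg{\circ}x$. The values $1$ and $\half$ do not split, because $C_\circ(1)$ and $C_\circ(\half)$ are singletons. The value $0$ of a formula $\beta$ splits into $0'$ and $0''$, according as $\circ\beta$ has the value $1$ or $\half$. Define a table on these four values by
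\[
\begin{array}{ll}
U(1)=\{0',0''\}\times C_\circ(1), & U(0')=\{1,\half\}\times\{1\},\\
U(\half)=C_\neg(\half)\times\{0',0''\},\qquad & U(0'')=\{1,\half\}\times\{\half\}.
\end{array}
\]
In the binary cells, read the arguments $0',0''$ as $0$, and replace the result $\{0\}$ by $\{0',0''\}$.

Identifying $0'$ with $0''$ is a bijection from the new legal maps to the old ones, since the value of $\circ\beta$ tells which of the two is given to $\beta$. So the logic has this table over $\{x,\neg x,\neg{\circ}x\}$. Each $U(v)$ has two elements. The product of the sizes of the six binary cells is $2^{6-\mathrm{fx}}$, which is constant. The new table is therefore balanced, and Theorem~\ref{balanced} applies.
\end{proof}

So for these logics, if any finite refinement of the three values supports announcements, then at most four values are needed.

\begin{corollary}
The logics $\mathrm{mbCci}$, $\mathrm{Ci}$ and $\mathrm{Cie}$ admit announcements over no $S\supseteq\{x,\neg x\}$.
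\end{corollary}

\begin{proof}
Condition (a) fails because $\mathrm{op}(0,0)=2$ and $\mathrm{op}(1,1)=6$. Condition (b) fails because $C_\circ(0)$ is fixed.
\end{proof}

\subsection{Example}

Our last example shows that the hypothesis of propagation cannot be dropped from Theorem~\ref{propagation}.

\begin{example}\label{exotic}
Extend mbCciw with the schemata
\[\alpha\imp\neg\neg\alpha\qquad\text{and}\qquad\neg{\circ}\alpha\imp\neg\alpha.\]
The first fixes $C_\neg(\half)=\{\half\}$, and the second fixes $C_\circ(1)=\{1\}$. The other $21$ starred cells stay open. Condition (b) holds with $\mathrm{fx}=0$, so this logic admits announcements over $\{x,\neg x,\neg{\circ}x\}$.

Yet it has no finite characteristic matrix, and hence it is truth-functional over no set of separators. Indeed, the formulas $\gamma\imp\gamma$, for $\gamma\in\Fm(\{p\})$, can be given the values $1$ and $\half$ independently of each other. So no two of their negations are interderivable. A finite matrix has only finitely many unary term functions, and would make two of them interderivable.

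Note that this logic lies between mbCciw and Cie, and that Cie is contained in LFI1. For values that record the truth of negations, announcements are thus unavailable, available, unavailable, and available again along this chain of four logics.
\end{example}

\section{Conclusion}

We examined how far the announcement logic of \cite{OvD} can be transferred while keeping preservation of facts, composition, and schematic reduction in the sense of Definition~\ref{admits}. It cannot be transferred to mbC, mbCciw or the $C_n$ with $1\le n<\omega$. Under propagation of consistency, it can be transferred exactly when the values are truth-functional. For three-valued tables, with values that record the truth of negations, the weight equations give the exact boundary, and some logics without a finite matrix lie on its positive side. As announcements are singleton action models, the negative results also constrain every action model or update model logic whose announcements meet our requirements.

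Two questions remain. We do not know whether solvability of the weight equations is sufficient for all finite tables. We have also not treated reduction axioms for propositional connectives whose right-hand sides contain knowledge modalities.

\end{document}
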